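\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MB}{\mathcal{M}_{\mathrm{MB}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\csp}{\varphi}
\DeclareMathOperator{\Prof}{\mathsf{Prof}}

\title{From Polytopes to Chaos in the Mean-Based Menu}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how complicated the best response to a standard learning algorithm can be in a small, fixed repeated game. Arunachaleswaran, Collina and Schneider introduced the \emph{mean-based menu}, a convex set of outcomes that an optimizer can obtain from every mean-based learner. They proved that it is a polytope in a family of $2\times3$ games, and asked whether finitely many patterns of play generate it in general. We find exactly the sizes to which their theorem extends. The menu is a polytope in all games with $m$ optimizer actions and $n$ learner actions (none of the latter weakly dominated) if and only if $m\le2$ or $n\le3$. In almost every member of an open set of $3\times4$ games it is not even semialgebraic, so the answer to their question is no.

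Our main example is an open set of $6\times5$ games in which asymptotically optimal play is \emph{chaotic}. This holds against Multiplicative Weights and every other Follow-The-Regularized-Leader algorithm with a continuous, strongly convex regularizer and learning rates satisfying $\eta_T\to0$ and $\eta_TT\to\infty$. The optimizer's choices follow a perturbed tent map and are exponentially sensitive to its payoffs. For almost all payoffs in the set, no finite or eventually periodic pattern of play is optimal.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that an agent (the optimizer) is about to play a small game many times, and knows that its opponent (the learner) will run Multiplicative Weights. What does its best plan look like?

Against a no-swap-regret learner, the best plan is to repeat one mixed action \cite{DSS}. Multiplicative Weights is instead \emph{mean-based}: it plays actions whose cumulative payoff is nearly the largest. An optimizer can profit from this by changing its behavior over time \cite{BMSW,DSS}. Even so, the optimal plans found in applications are simple. With linear contracts, for instance, one switch is enough \cite{GKS}.

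Arunachaleswaran, Collina and Schneider \cite{ACS} gave this simplicity a geometric form. They associate with each algorithm its \emph{menu}, the convex set of long-run outcomes from which the optimizer can choose. They also define a \emph{mean-based menu} $\MB$, which lies inside the menu of every mean-based algorithm. In a family of $2\times3$ games, they generate $\MB$ from trajectories and self-similar ``spirals'' with at most three segments, and conclude that it is a polytope. Their proof that Follow-The-Regularized-Leader (FTRL) is Pareto-dominated depends on this, since their criterion for domination is for polytopes. They call the sequence of learner actions along a trajectory its \emph{fingerprint}, and ask whether a bounded number of fingerprints suffices in more general games \cite[end of Section 5.2]{ACS}.

\subsection{Our results and techniques}

We locate the point at which this picture breaks down, and show that chaos appears soon afterwards. An $m\times n$ game has $m$ actions for the optimizer and $n$ for the learner. As in \cite{ACS}, the learner has no weakly dominated action.

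\begin{itemize}
\item The mean-based menu is a polytope whenever $m\le2$ or $n\le3$ (Theorem~\ref{thm:polytope}). For every other size there are games in which it is not (Corollary~\ref{cor:sizes}).

\item On an open set of $3\times4$ games, neither $\MB$ nor any menu of any mean-based algorithm is a polytope. In almost all of these games the menus are not semialgebraic, and no finite set of fingerprints generates $\MB$ (Theorem~\ref{thm:power}).

\item On an open set of $6\times5$ games, the best response to FTRL is chaotic (Theorem~\ref{thm:chaos}). The optimizer drives the learner around a cycle infinitely often, and makes one binary choice in each lap. Moving its payoff by $t$ in a fixed direction changes one of the last $O(\log(1/|t|))$ choices. For almost all of these payoffs, no finite trajectory, spiral or eventually periodic trajectory is optimal. A polytope that approximates the menu within $\eps$ needs $\eps^{-\Omega(1)}$ vertices.

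\item In a uniformly random game with $n\ge4$ fixed, $\MB$ fails to be semialgebraic with probability $1-e^{-\Omega(m)}$. If $n\ge5$, then with the same probability a positive measure of optimizers have no finite or eventually periodic optimal trajectory (Corollary~\ref{cor:random}).
\end{itemize}

The third result is of a different kind from the second. A menu can have infinitely many vertices while each optimizer still has a simple best response. In the $6\times5$ games a typical optimizer in our open set has none, and no countable list of outcomes serves a positive measure of these optimizers.

Both examples use play that circles outward at an exponential rate. In the $3\times4$ game, a small disturbance also grows exponentially, but more slowly than the elapsed time. The ratio of the two exponents appears as a power law on the boundary of the menu.

In the $6\times5$ game, time spent in one phase of the cycle lengthens the next three phases. The marginal values of the phases therefore obey a monotone dynamic programming recursion. If the optimizer is charged $v$ per round, these values escape upward for small $v$ and downward for large $v$, and the threshold is the optimal average payoff. We choose the game so that, at the threshold, the recursion is close to the tent map $P\mapsto\frac32|P|-5$. The stretching of this map gives the sensitivity. Its folding keeps the marginal values bounded, which lets a finite penalty deter every departure from the cycle.

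\subsection{Takeaways and future directions}

The no-swap-regret menu is a polytope in every game \cite{ACS}. Our results show that FTRL, although it is the simpler algorithm, can offer a far more complicated menu. An analysis of its Pareto-optimality in general games must therefore handle non-polytopal sets.

The aperiodicity concerns exact asymptotic optima. The laps of our cycle shrink geometrically toward the start of the game, so each optimizer in the example can come within $\eps$ of its optimum using $O(\log(1/\eps))$ segments. We also do not know the smallest size at which chaos occurs. With four learner actions the state moves on a surface after normalization, which suggests that a Poincar\'e--Bendixson argument might exclude it. Finally, our positive result is about $\MB$, and the menu of a particular mean-based algorithm may be larger.

\subsection{Related work}

Mean-based learners were defined in \cite{BMSW}, and \cite{DSS} expressed optimal play against them as a control problem. Structured cases have been solved for auctions \cite{BMSW,RZ} and contracts \cite{GKS}. The work closest to ours is \cite{ACS}, from which we take menus, trajectories and spirals. Menus are developed further in \cite{ACS2,ACMMSS}.

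Computing a near-optimal plan is NP-hard against fictitious play \cite{ADD}, against Multiplicative Weights \cite{ADR}, and against a broad class of mean-based learners \cite{SV}. In those reductions the game grows with the horizon. We fix a small game and study the shape of the solution on open sets of payoffs.

Our cycles are relatives of Shapley's example for fictitious play \cite{Shapley}. Chaos is well documented when all players follow prescribed learning rules \cite{SAF,SS,PPP}. Here it is a property of one player's optimal plan. Chaotic optimal paths are known in growth theory \cite{BM}, and Nishimura and Yano \cite{NY} obtain them from a dynamic linear program. In optimal control, infinitely many switches in finite time go back to Fuller \cite{Fuller}, and robustly chaotic switching appears in \cite{ZLH}. Placing complicated dynamics on a threshold surface of a monotone system follows an idea of Smale \cite{Smale}. Our task is to produce such behavior from two payoff matrices, and to prove optimality among all sequences of play against the learner.

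\section{Model and preliminaries}

We use the model of \cite{ACS}. The payoffs are matrices $u_O,u_L\in\R^{m\times n}$, extended bilinearly. Our examples can be rescaled to have entries in $[-1,1]$. In round $t\le T$ the optimizer plays $x_t\in\Delta_m$. The learner plays $y_t\in\Delta_n$, which is determined by $T$ and $x_1,\dots,x_{t-1}$.

The \emph{correlated strategy profile} (CSP) of a transcript is $\frac1T\sum_tx_t\otimes y_t$. The horizon-$T$ menu of an algorithm is the convex hull of the CSPs of its transcripts. By a \emph{menu} of the algorithm we mean any closed Hausdorff limit point of these sets as $T\to\infty$. If they converge, this is the asymptotic menu of \cite{ACS}. Our results apply to all limit points.

A \emph{state} $X\in\R^m_{\ge0}$ records how much each optimizer action has been played. Put $U_j(X)=\sum_iX_iu_L(i,j)$. Action $j$ \emph{leads} at $X$ if it maximizes $U_j(X)$. We assume throughout that there are no \emph{weakly dominated} actions: an action that leads at some nonzero state is the unique leader at some state.

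\paragraph{Classes of learning algorithms.}
An algorithm is \emph{mean-based} if there is $\gamma_T\to0$ such that, in every round, an action trailing the leader by more than $\gamma_TT$ has probability at most $\gamma_T$. At state $X$, an \emph{FTRL algorithm} plays the maximizer of $\langle U(X),y\rangle-R(y)/\eta_T$ over $y\in\Delta_n$. We always take $R$ to be continuous and strongly convex, with $\eta_T\to0$ and $\eta_TT\to\infty$. Negative entropy gives Multiplicative Weights. The following facts are standard (see \cite{GM} and \cite[Lemma 5.12]{ACS}).

\begin{lemma}\label{lem:ftrl}
Every FTRL algorithm is mean-based. Its total payoff on any prefix of play ending at a state $X$ is $\max_jU_j(X)\pm o(T)$, uniformly over prefixes.
\end{lemma}

\paragraph{Trajectories and the mean-based menu.}
A \emph{segment} $(x,t,j)$ consists of a mixed action $x\in\Delta_m$, a duration $t>0$ and a learner action $j$. It moves the state from $X$ to $X+tx$, and is valid if $j$ leads at both ends. A \emph{trajectory} $\tau$ is a finite sequence of valid segments starting at $0$. Its \emph{profile} $\Prof(\tau)$ is the duration-weighted average of the CSPs $x\otimes j$, and its \emph{fingerprint} is its sequence of learner actions. The \emph{mean-based menu} $\MB$ is the closed convex hull of all profiles of trajectories.

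\begin{lemma}[{\cite[Lemma 5.2]{ACS}}]\label{lem:contained}
Every menu of a mean-based algorithm contains $\MB$.
\end{lemma}

Appendix~\ref{app:omitted} proves both lemmas in the form stated here.

An \emph{infinite trajectory} starts at $0$, has finite total duration, and has infinitely many valid segments, which accumulate only at the start. Its profile lies in $\MB$, since a short initial part can be replaced by one segment with the same endpoint. It is \emph{eventually periodic} if its pairs $(x,j)$, read backward from the end, form an eventually periodic sequence. We place no condition on the durations.

A \emph{spiral} is a finite sequence of valid segments from a state $X$ to $\lambda X$, where $\lambda>1$. Its copies scaled by $1,\lambda^{-1},\lambda^{-2},\dots$ form a periodic infinite trajectory with the same profile. A set of fingerprints \emph{generates} $\MB$ if $\MB$ is the closed convex hull of the profiles of trajectories and spirals with those fingerprints. A finite or infinite trajectory is \emph{optimal} for $u_O$ if its profile maximizes $u_O$ over $\MB$.

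\paragraph{Home pairs.}
In each example we designate a few action pairs as \emph{home pairs} and call all others \emph{stray}. We write $e(\csp)$ for the mass that $\csp$ puts on stray pairs.

\section{When the mean-based menu is a polytope}

The leaders at $X$ depend only on $\Lambda X=(U_j(X)-U_1(X))_{j\in[n]}$. The linear map $\Lambda$ has rank at most $\min(m,n-1)$.

\begin{theorem}\label{thm:polytope}
If $\Lambda$ has rank at most two, and in particular if $m\le2$ or $n\le3$, then $\MB$ is a polytope.
\end{theorem}

The reason is that the leader can change only on finitely many rays, so a value function is described by finitely many numbers.

\begin{proof}
Two distinct columns of $u_L$ tie on a subspace of $\Lambda(\R^m)$ of dimension at most one. Let $z_1,\dots,z_N$ generate the rays of these subspaces that lie in $\Lambda(\R^m_{\ge0})$, and put $z_0=0$. Let $R_j$ be the polyhedral cone of values of $\Lambda$ at which $j$ leads.

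Let $C^\circ$ be the set of $w\in\R^{m\times n}$ such that $w(\Prof(\tau))\le0$ for every trajectory $\tau$. We claim that $w\in C^\circ$ if and only if there are numbers $\theta_0=0,\theta_1,\dots,\theta_N$ with the following property. For all $a,b,j$, all $s,s'\ge0$ and all $d\in\R^m_{\ge0}$ such that $sz_a$ and $sz_a+\Lambda d$ lie in $R_j$,
\begin{align}
s\theta_a+w(d\otimes j)&\le0,\label{eq:last}\\
s\theta_a+w(d\otimes j)&\le s'\theta_b\qquad\text{if }sz_a+\Lambda d=s'z_b.\label{eq:middle}
\end{align}

Suppose $w\in C^\circ$. For $z\in\Lambda(\R^m_{\ge0})$, let $W(z)$ be the supremum of the total $w$-payoff of trajectories ending at a state with $\Lambda X=z$, the empty trajectory included. One segment suffices to reach $z$, so $-\infty<W(z)\le0$. Also $W(sz)=sW(z)$ for $s\ge0$. Appending a segment shows that $\theta_a=W(z_a)$ satisfies \eqref{eq:last} and \eqref{eq:middle}.

Conversely, suppose such numbers exist. In a given trajectory, merge consecutive segments that have the same learner action. Different actions that both lead at a nonzero state have distinct columns, since neither is weakly dominated. Hence $\Lambda X$ has the form $sz_a$ at every breakpoint. Adding \eqref{eq:last} for the last segment to \eqref{eq:middle} for the others shows that the total payoff is at most $0$. This proves the claim.

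For fixed $a,b,j$, the vectors $(s,s',d)$ in each condition form a polyhedral cone, and it is enough to check its finitely many generators. So $C^\circ$ is a projection of a polyhedral cone, and is itself polyhedral. Its polar is the closed cone generated by the profiles, whose intersection with the simplex is $\MB$.
\end{proof}

\section{Non-polytopal menus in \texorpdfstring{$3\times4$}{3 x 4} games}

The smallest size not covered by Theorem~\ref{thm:polytope} is $3\times4$. Label the rows by $\Z_3$ and the columns by $0,1,2,3$, and consider
\begin{equation}\label{eq:small}
u_L=\begin{bmatrix}0&1&-14&-8\\0&6&9&4\\0&-5&13&14\end{bmatrix}.
\end{equation}

\begin{theorem}\label{thm:power}
For every $u_L$ in a neighborhood of \eqref{eq:small}, neither $\MB$ nor any menu of a mean-based algorithm is a polytope. For \eqref{eq:small} itself and for almost every $u_L$ in the neighborhood, none of these sets is semialgebraic, and no finite set of fingerprints generates $\MB$.
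\end{theorem}

We first choose coordinates for the nearby games. We then prove matching bounds on how much of a certain linear quantity can be bought with a small amount of stray play.

\subsection{Coordinates}

Given numbers $\lambda_i,\mu_i,\alpha_i$ for $i\in\Z_3$, put $D_i(X)=X_i-\lambda_iX_{i-1}$. Consider the games with an arbitrary column $0$ and
\begin{equation}\label{eq:coordinates}
U_{i+1}-U_i=\alpha_i\,(D_i-\mu_iD_{i-1})\qquad(i=0,1,2).
\end{equation}
Subscripts of $U$ are not reduced modulo $3$. The game \eqref{eq:small} has $\lambda_i=3$, $\mu_i=2$ and $\alpha=(1,3,1)$.

These parameters are smooth local coordinates on $\R^{3\times4}$. Indeed,
\[
D_i-\mu_iD_{i-1}=X_i-(\lambda_i+\mu_i)X_{i-1}+\mu_i\lambda_{i-1}X_{i-2}.
\]
At \eqref{eq:small}, a variation that fixes these coefficients to first order has $d\mu_i=-d\lambda_i$ and $3\,d\lambda_i=2\,d\lambda_{i-1}$ for all $i$, and so vanishes. The inverse function theorem applies.

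We work in a small neighborhood on which $2.6<\lambda_i<4$, $1.5<\mu_i<2.4$ and $\alpha_i>1/2$. No action is weakly dominated there: the three rows have unique leaders $1,2,3$, and the state $(4,0,1)$ has unique leader $0$. Define
\[
\kappa=\frac{\log(\mu_0\mu_1\mu_2)}{\log(\lambda_0\lambda_1\lambda_2)}\in(0,1).
\]
The home pairs are $(0,0)$, $(1,1)$, $(2,2)$ and $(0,3)$. For a CSP $\csp$, let $D_0(\csp)$ be the value of $D_0$ on the optimizer's marginal.

\subsection{A power law on the boundary}

\begin{lemma}\label{lem:lower}
There are points $\csp_l\in\MB$ with $e(\csp_l)=\Theta((\lambda_0\lambda_1\lambda_2)^{-l})$ and $D_0(\csp_l)=\Theta(e(\csp_l)^{1-\kappa})$.
\end{lemma}

\begin{proof}
Let $\Gamma_i=\{X:D_i=\mu_iD_{i-1},\ D_{i-1}\ge0,\ X_{i-2}\ge0\}$. This cone has two generators, which vary continuously with the game. For \eqref{eq:small}, the generators and their payoff vectors are as follows.
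\[
\begin{array}{c|cc|cc}
&X&U(X)&X&U(X)\\\hline
\Gamma_0&(5,0,1)&(0,0,-57,-26)&(9,1,3)&(0,0,-78,-26)\\
\Gamma_1&(1,5,0)&(0,31,31,12)&(3,9,1)&(0,52,52,26)\\
\Gamma_2&(0,1,5)&(0,-19,74,74)&(1,3,9)&(0,-26,130,130)
\end{array}
\]
In nearby games the ties persist by \eqref{eq:coordinates}, and the strict inequalities persist by continuity. So $i$ and $i+1$ lead on $\Gamma_i$. Moreover, $U_0\ge U_1$ and $U_3\ge U_2$ on both $\Gamma_2$ and $\Gamma_0$.

Set $z_{-2}=z_{-1}=0$ and $z_0=d_0=1$. For $k\ge1$ let $d_k=\mu_kd_{k-1}$ and $z_k=\lambda_kz_{k-1}+d_k$. Let $X^k$ be the state whose coordinates $k-2,k-1,k$ (modulo $3$) are $z_{k-2},z_{k-1},z_k$. For $k\ge1$ we have $X^k\in\Gamma_{k\bmod3}$, and $X^k$ is reached from $X^{k-1}$ by playing action $k\bmod3$.

Begin with the stray pair $(0,1)$ for one unit of time, which reaches $X^0=(1,0,0)$. Then visit $X^1,\dots,X^{3l}$. Steps with $k\equiv1$ or $k\equiv2$ are valid with learner action $1$ or $2$, respectively. On a step with $k\equiv0$ we have $U_0\ge U_1$ and $U_3\ge U_2$ throughout, so the step splits into a segment led by $3$ and a segment led by $0$. Thus only the first unit of time is stray.

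The ratio $z_k/(\lambda_1\cdots\lambda_k)=\sum_{i=0}^kd_i/(\lambda_1\cdots\lambda_i)$ is bounded and at least $1$. The total duration is therefore $\Theta((\lambda_0\lambda_1\lambda_2)^l)$, while $D_0(X^{3l})=(\mu_0\mu_1\mu_2)^l$. Let $\csp_l$ be the profile.
\end{proof}

\begin{lemma}\label{lem:upper}
There is a constant $C$ such that $D_0(\csp)\le C\,e(\csp)^{1-\kappa}$ on every menu of every mean-based algorithm.
\end{lemma}

\begin{proof}
Take a transcript with CSP $\csp$. In round $t$, keep the mass $x_{t,i}y_{t,j}$ if $(i,j)$ is a home pair and $j$ trails the leader by at most $\gamma_TT$. Discard the rest, which totals at most $(e(\csp)+n\gamma_T)T$. Add the kept masses one at a time, in order, to a state $X$ that starts at $0$. After a step for the pair $(i,j)$, action $j$ trails the leader at $X$ by $O((e(\csp)+\gamma_T)T+1)$.

It follows that for some $E=\Theta((e(\csp)+\gamma_T)T+1)$,
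\begin{equation}\label{eq:guards}
D_i\le\mu_iD_{i-1}+E\ \text{ after a step }(i,i),\qquad D_0\le E\ \text{ after a step }(0,3).
\end{equation}
The first inequality comes from \eqref{eq:coordinates}. For the second, $U_3-U_1=-9X_0-2X_1+19X_2$ in \eqref{eq:small}, so $U_3-U_1\le-8X_0+20X_2\le-8D_0$ in nearby games.

By the definition of $\kappa$, there are constants $q_i\ge13$ with $q_i=\mu_i\lambda_{i-1}^{-\kappa}q_{i-1}$ for all $i\in\Z_3$. We show by induction on the steps that
\begin{equation}\label{eq:invariant}
D_i(X)\le q_iE^{1-\kappa}\max(X_{i-1},E)^\kappa-2E\qquad(i\in\Z_3).
\end{equation}
The right side is at least $11E$, so this holds initially. A step that increases $X_i$ can only endanger inequality $i$. If the step is $(0,3)$, or $D_{i-1}\le0$, or $X_{i-1}\le4E$, then \eqref{eq:guards} gives $D_i\le11E$. Otherwise $\max(X_{i-2},E)\le X_{i-1}/\lambda_{i-1}$, and inequality $i-1$ gives
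\[
D_i\le\mu_i\bigl(q_{i-1}E^{1-\kappa}(X_{i-1}/\lambda_{i-1})^\kappa-2E\bigr)+E\le q_iE^{1-\kappa}X_{i-1}^\kappa-2E.
\]
This proves \eqref{eq:invariant}.

Restoring the discarded mass and dividing by $T$ gives $D_0(\csp)\le C(e(\csp)+\gamma_T+1/T)^{1-\kappa}$. The right side is concave in $\csp$, so the bound passes to convex hulls, and then to limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $\M$ be $\MB$ or a menu of a mean-based algorithm. By Lemmas~\ref{lem:contained}, \ref{lem:lower} and~\ref{lem:upper}, the nondecreasing function
\[
f(\eps)=\max\{D_0(\csp):\csp\in\M,\ e(\csp)\le\eps\}
\]
is $\Theta(\eps^{1-\kappa})$ as $\eps\to0$. If $\M$ were a polytope then $f$ would be piecewise linear, which is impossible.

If $\M$ is semialgebraic then so is $f$. A positive semialgebraic function is asymptotic at $0$ to a multiple of a rational power \cite{BCR}, so $\kappa$ must then be rational. But $\kappa=\log2/\log3$ at \eqref{eq:small}. Since $\kappa$ has nonzero gradient, it is also irrational almost everywhere nearby.

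Finally, the profiles of the trajectories and spirals with one fingerprint form a semialgebraic set. Finite unions, convex hulls and closures preserve this property. So if finitely many fingerprints generate $\MB$, it is semialgebraic.
\end{proof}

\section{Chaotic best responses}

We now give the main example. The learner's actions are $\Z_5$, and the optimizer's actions are $+,-,1,2,3,4$. For each sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ of signs we will construct an infinite trajectory $\tau_\sigma$. In it the learner cycles through its five actions, and $\sigma_i$ is the optimizer's choice between $+$ and $-$ in the $i$th lap from the end.

\begin{theorem}\label{thm:chaos}
There are nonempty open sets $\cG,\cU\subseteq\R^{6\times5}$ and a nonzero $\xi\in\R^{6\times5}$ such that the following hold for every $u_L\in\cG$.
\begin{enumerate}
\item[(a)] For every $u_O\in\cU$, some $\tau_\sigma$ is optimal. The maximizers of $u_O$ on any menu of any FTRL algorithm are exactly its maximizers on $\MB$.
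\item[(b)] Let $\tau_\sigma$ be optimal for $u_O\in\cU$ and $\tau_{\sigma'}$ be optimal for $u_O+t\xi\in\cU$. If $\sigma$ and $\sigma'$ agree in their first $k\ge1$ symbols, then $|t|\le128\,(5/6)^k$.
\item[(c)] For almost every $u_O\in\cU$, no finite or eventually periodic trajectory is optimal, and hence no spiral is. Any countable set of CSPs contains a maximizer for only a null set of $u_O\in\cU$.
\item[(d)] There is $c>0$ such that every polytope within Hausdorff distance $\eps$ of $\MB$, or of a menu of an FTRL algorithm, has $\Omega(\eps^{-c})$ vertices.
\end{enumerate}
\end{theorem}

By (a) and (b), every line segment in $\cU$ parallel to $\xi$, however short, produces $\Omega((6/5)^k)$ different patterns of optimal choices in the last $k$ laps.

Section~\ref{sec:game} defines the games and the trajectories. Section~\ref{sec:tent} optimizes over these trajectories, and Section~\ref{sec:potential} shows that no other play does better. Section~\ref{sec:finish} combines the pieces.

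\subsection{The game and its cyclic trajectories}\label{sec:game}

Each optimizer action $a$ has one home pair $(a,h(a))$ and the following base parameters.
\[
\begin{array}{c|c|ccc|r}
a&h(a)&\bar c_{a,1}&\bar c_{a,2}&\bar c_{a,3}&\bar u_a\\\hline
+&0&3/2&0&0&0\\
-&0&0&3/2&0&0\\
1&1&0&100&100&0\\
2&2&0&1&0&-3\\
3&3&0&1&0&2\\
4&4&0&1&0&-2
\end{array}
\]
Fix a sufficiently small absolute constant $\delta>0$. All constants hidden in $O(\delta)$ below are absolute. The set $\cG$ consists of the payoffs given, with $j=h(a)$, by
\[
u_L(a,j)=r_a,\qquad u_L(a,j-1)=r_a+s_a,\qquad u_L(a,j-1-d)=r_a-s_ac_{a,d}\quad(d=1,2,3),
\]
where $|r_a|<\delta$, $|s_a-1|<\delta$ and $\delta/2<c_{a,d}-\bar c_{a,d}<\delta$. This set is open. The unique best response to $a$ is $h(a)-1$, so no learner action is weakly dominated.

The set $\cU$ consists of the payoffs with $|u_O(a,h(a))-\bar u_a|<\delta$ on home pairs and $-2K<u_O<-K$ on stray pairs. We choose the large constant $K$ in Lemma~\ref{lem:value}. Nothing before that lemma depends on it.

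For a nonnegative matrix $\psi$ of time spent on action pairs, define the \emph{gaps}
\[
G_i(\psi)=\sum_{a,j}\psi_{aj}\bigl(u_L(a,j)-u_L(a,i)\bigr)\qquad(i\in\Z_5).
\]
Along a trajectory the learner's total payoff is $\max_jU_j$, so $G_i$ is the amount by which $i$ trails the leader. One unit of \emph{work} on $a$ means playing its home pair $(a,j)$ for time $1/s_a$. This leaves $G_j$ unchanged, lowers $G_{j-1}$ by $1$, and raises $G_{j-1-d}$ by $c_{a,d}$ for $d=1,2,3$. Denote this change by $g_a\in\R^5$.

We number phases backward in time, so play runs through phases $\dots,5,4,3$ and then ends. In phase $k$ the learner plays $k\bmod5$. A \emph{schedule} assigns work $\omega_{k,a}\ge0$ to each $k\ge3$ and each $a$ with $h(a)\equiv k$. Its total work must be finite and positive, and it must satisfy
\begin{equation}\label{eq:balance}
\omega_k:=\sum_a\omega_{k,a}=\sum_{d=1}^3\sum_ac_{a,d}\,\omega_{k+d,a}\qquad(k\ge3).
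\end{equation}
In words, phase $k$ removes exactly the gap $G_{k-1}$ built up during the three phases before it.

\begin{lemma}\label{lem:schedule}
For every $\sigma$ there is a schedule that uses only action $\sigma_i$ in phase $5i$ and satisfies $A^{-k}\le\omega_k\le A\cdot100^{-k/5}$, where $A>1$ depends only on $\delta$. Its phases form an infinite trajectory, which we call $\tau_\sigma$.
\end{lemma}

\begin{proof}
The sequence $\sigma$ fixes the action in every phase. For a nonnegative solution of \eqref{eq:balance} we have $\omega_{k+1}\le(2/\delta)\omega_k$. Substituting this into \eqref{eq:balance} shows that $\omega_k$ is at most a constant times $\omega_{k+1}$. For $k\equiv3$ we also have $\omega_k\ge100\,\omega_{k+3}\ge100\,\omega_{k+5}$. If $\omega_3=1$, these inequalities give the stated bounds.

To obtain a solution, set three consecutive terms with large indices equal to $1$, solve downward, and rescale so that $\omega_3=1$. The same inequalities let us pass to a pointwise limit along a subsequence as the indices grow.

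Now fix $i\in\Z_5$ and group the phases into blocks $k+4,k+3,\dots,k$ with $k\equiv i+1$, the last block possibly incomplete. In the first phase of a block the learner plays $i$ and $G_i$ is constant. In the next three $G_i$ rises, and by \eqref{eq:balance} it falls by the same amount in the last. So $G_i\ge0$ always, and $G_i=0$ whenever the learner plays $i$. Every segment is therefore valid.
\end{proof}

\subsection{A tent map in the optimality equation}\label{sec:tent}

Charge the optimizer $v$ per unit of time, where $|v|\le1/10$. A unit of work on $a$ then earns $w_a=(u_O(a,h(a))-v)/s_a$. Define
\[
B_k(p_1,p_2,p_3)=\max_{a:\,h(a)\equiv k}\bigl(w_a+c_{a,1}p_1+c_{a,2}p_2+c_{a,3}p_3\bigr),
\]
which is increasing in each argument, and let
\begin{equation}\label{eq:bellman}
b_0=b_1=b_2=0,\qquad b_k=B_k(b_{k-1},b_{k-2},b_{k-3})\quad(k\ge3).
\end{equation}
The number $b_k$ is the value of a unit of work in phase $k$, including all the later work that it creates.

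Write $z_i=(P_i,N_i,Z_i)=(b_{5i+4},b_{5i+3},b_{5i+2})$ and $S_i=P_i+N_i$. With the base parameters and $s_a=1$, we have $z_0=(-2-v,\,2-v,\,0)$, and five steps of \eqref{eq:bellman} give
\begin{equation}\label{eq:return}
\begin{aligned}
P_{i+1}&=\tfrac32\max(P_i,N_i)-5-3v,\\
N_{i+1}&=100\,S_i+2-2v,\\
Z_{i+1}&=\tfrac32\max(P_i,N_i)-3-2v.
\end{aligned}
\end{equation}
For payoffs in $\cG\times\cU$, these formulas hold up to $O(\delta)$ when $\|z_i\|_\infty\le8$. Along a bounded orbit $S_i$ must be small. Then $N_i\approx-P_i$, and the first line is approximately a tent map.

\begin{lemma}\label{lem:bounded}
For all payoffs in $\cG\times\cU$, there is $v\in[-1/10,1/10]$ such that $\|z_i\|_\infty\le8$ for all $i$ and $|b_k|\le60$ for all $k$.
\end{lemma}

\begin{proof}
Let $Q=\{|P|\le6,\ |Z|\le8,\ |S|\le1/2\}$. Its interior contains $z_0$. If $z_i\in Q$, then $-1/4\le\max(P_i,N_i)\le13/2$, and \eqref{eq:return} gives
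\begin{equation}\label{eq:trap}
|P_{i+1}|<6,\qquad|Z_{i+1}|<8,\qquad|S_{i+1}-100\,S_i|<8.
\end{equation}
So the orbit can first leave $Q$ only through $S>1/2$ or $S<-1/2$. Let $V^+$ and $V^-$ be the corresponding sets of values of $v$.

Both sets are relatively open. Indeed, each $z_i$ is continuous in $v$, and by \eqref{eq:trap} an orbit in $Q$ that touches $S=\pm1/2$ leaves on the same side at the next step. Since $S_0=-2v+O(\delta)$, we have $-1/10\in V^+$ and $1/10\in V^-$. The two sets are disjoint, so some $v$ belongs to neither, and its orbit stays in $Q$. The remaining terms satisfy $|b_{5i+5}|\le10$ and $|b_{5i+6}|\le51$.
\end{proof}

From now on $v$ and $b$ are those of Lemma~\ref{lem:bounded}. For $h(a)\equiv k$, define the \emph{loss} of $a$ in phase $k$ by
\[
\ell_{k,a}=b_k-w_a-\sum_{d=1}^3c_{a,d}\,b_{k-d}\ \ge0.
\]
In each phase some action has loss zero. Multiply by $\omega_{k,a}$ and sum over a schedule. The sums converge absolutely because $b$ is bounded. The coefficient of each $b_k$ with $k\ge3$ vanishes by \eqref{eq:balance}, and $b_0=b_1=b_2=0$. The schedule's total payoff net of charges is therefore
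\begin{equation}\label{eq:identity}
\sum_{k,a}\omega_{k,a}w_a=-\sum_{k,a}\omega_{k,a}\ell_{k,a}.
\end{equation}
In particular, some $\tau_\sigma$ has average payoff $v$.

Next we prove sensitivity. Let $\xi$ take the values $-1,1,1,-1$ on the home pairs of actions $1,2,3,4$, and zero elsewhere. At the base parameters, moving $u_O$ along $\xi$ moves $z_0$ but leaves the map \eqref{eq:return} unchanged.

\begin{lemma}\label{lem:sensitive}
Let $u_O$ and $u_O+t\xi$ lie in $\cU$, and let $k\ge1$. Suppose that for $i=1,\dots,k$, action $\sigma_i$ in phase $5i$ has loss $0$ under $u_O$ and loss at most $\zeta$ under $u_O+t\xi$. Then $|t|\le\max\{128\,(5/6)^k,\ \zeta/\delta\}$.
\end{lemma}

\begin{proof}
Let $\Delta$ denote the change in a quantity from the first payoff to the second. Put $\nu=\Delta v$, $\rho=6/5$ and
\[
M=\max\Bigl\{|t|,\ |\nu|,\ \zeta/\delta,\ \max_{0\le i\le k}\rho^{-i}\|\Delta z_i\|_\infty\Bigr\}.
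\]
In phases $5,\dots,5k$ we may evaluate both recursions at the actions of $\sigma$, with error at most $\zeta\le\delta M$. Subtracting them gives the following relations, each up to an error $O(\delta)\rho^iM$ (with $i=0$ in the first line):
\begin{align*}
\Delta P_0&=-t-\nu,&\Delta S_0&=-2\nu,\\
\Delta P_{i+1}&=\tfrac32\Delta Y_i-3\nu,&\Delta N_{i+1}&=100\,\Delta S_i-2\nu&&(0\le i<k),\\
\Delta Z_i&=\Delta P_i+t+\nu&&&&(0\le i\le k).
\end{align*}
Here $Y_i$ is $P_i$ or $N_i$, according to $\sigma_{i+1}$.

The relation for $\Delta N_{i+1}$ gives $\rho^{-i}|\Delta S_i|\le0.033M$ for $i<k$. Hence $|\nu|\le0.017M$. Let $p_i=\rho^{-i}|\Delta P_i|$. Since $|\Delta Y_i|\ge|\Delta P_i|-|\Delta S_i|$, for $i<k$ we obtain
\[
p_i\le\tfrac45\,p_{i+1}+0.07M,\qquad\text{and so}\qquad p_i\le p_k+0.35M.
\]
It follows that $|t|\le p_k+0.37M$, and that for $i<k$,
\[
\rho^{-i}|\Delta N_i|\le p_k+0.39M,\qquad\rho^{-i}|\Delta Z_i|\le2p_k+0.75M.
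\]
By Lemma~\ref{lem:bounded}, $p_k\le\rho^{-k}\|\Delta z_k\|_\infty\le16\rho^{-k}$. So either $M=\zeta/\delta$, or $M\le32\rho^{-k}+0.75M$. The lemma follows since $|t|\le M$.
\end{proof}

\subsection{No other play does better}\label{sec:potential}

The optimizer could also use stray pairs, skip or reverse phases, stop in another phase, or keep several learner actions tied. To exclude all of these, we put bounded prices on the gaps.

Let $L$ be a large constant. Call $\pi=(\pi_1,\pi_2,\pi_3,\pi_4)$ \emph{admissible at $j$} if $\pi=(\beta_j,\beta_{j-1},\beta_{j-2},\beta_{j-3})$ for some sequence $(\beta_k)_{k\ge j-3}$ in $[-L,60]$ that satisfies
\begin{equation}\label{eq:super}
\beta_k\ge B_k(\beta_{k-1},\beta_{k-2},\beta_{k-3})\qquad(k\ge j).
\end{equation}
This depends only on $j\bmod5$. We regard $\pi_d$ as the price of $G_{j-d}$ while $j$ leads.

\begin{lemma}\label{lem:prices}
There is $L$, depending only on $\delta$, for which the following hold.
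\begin{enumerate}
\item[(i)] At every $j$, some nonnegative vector is admissible.
\item[(ii)] If $\pi$ is admissible at $j$ and $j'\not\equiv j$, then some $\pi'$ admissible at $j'$ prices each $G_i$ with $i\notin\{j,j'\}$ at least as high as $\pi$ does.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $j=2,3$, use the sequence $b$ with $b_{-1}=0$, noting that $w_2<0<w_3$. For $j=4,5,6$, take $\beta_1=\beta_2=\beta_3=0$, then the values below, and then $\beta_{15+k}=b_k$. The last row is the right side of \eqref{eq:super} at the base parameters with $v=0$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cccccccccccccc}
k&4&5&6&7&8&9&10&11&12&13&14&15&16&17\\\hline
\beta_k&0&\frac14&\frac14&-\frac52&\frac52&-4&4&-9&\frac54&-6&-\frac12&0&0&0\\
B_k&-2&0&0&-\frac{11}4&\frac94&-\frac92&\frac{15}4&-150&1&-7&-\frac34&-\frac34&-650&-3
\end{array}
\]
Every column has slack at least $1/4$, which exceeds $|v|+O(\delta)$.

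(ii) Let $L_0=60$. Since every $c_{a,d}$ exceeds $\delta/2$, we can choose $L_0<L_1<L_2<L_3<L_4=L$ so that $B_k\le-L_i$ whenever all three arguments are at most $60$ and one is at most $-L_{i+1}$. The vectors
\[
(60,60,-L,60),\qquad(60,-L,60,60),\qquad(-L_3,60,60,-L)
\]
are then admissible at every index. To see this, continue each with $-L_2,-L_1,-L_0$, and then with a tail of $b$ in the correct phase. Inequality \eqref{eq:super} holds on that tail because $b_k\ge-60$ and $B_k$ is increasing.

If $j'=j+1$, take $\pi'=(\beta_{j+1},\beta_j,\beta_{j-1},\beta_{j-2})$. If $j'=j-2$ or $j'=j-3$, take the first or second vector above, respectively. In both cases the entry $-L$ is the price of $G_j$. Finally, let $j'=j-1$. If $\pi_2<-L_3$, take the third vector. Otherwise take $(\pi_2,\pi_3,\pi_4,-L)$, which is admissible by prepending $\beta_{j-4}=-L$ to the sequence for $\pi$.
\end{proof}

Let $F_j=\{G\in\R^5_{\ge0}:G_j=0\}$ be the set of gap vectors at which $j$ leads.

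\begin{lemma}\label{lem:potential}
There is a function $W:\R^5\to(-\infty,0]$ with $W(0)=0$ that is $L$-Lipschitz for the $\ell_1$ norm and satisfies
\[
W(G+\omega g_a)\ge W(G)+\omega w_a\qquad\text{whenever }\omega\ge0\text{ and }G,\ G+\omega g_a\in F_{h(a)}.
\]
\end{lemma}

\begin{proof}
Consider finite polygonal paths from $0$ in which each piece is assigned to a set $F_j$ that contains it. A piece is either a \emph{move} by $\omega g_a$ with $h(a)=j$, which earns $\omega w_a$, or a \emph{jump}, which earns $-L$ times its $\ell_1$ length. For $G\in\bigcup_jF_j$, let $W(G)$ be the supremum of the earnings of paths to $G$.

We show that no path earns more than $0$. By Lemma~\ref{lem:prices}(i), give the last piece nonnegative admissible prices. Work backward, keeping the prices if $j$ is unchanged and applying Lemma~\ref{lem:prices}(ii) otherwise. On a piece in $F_j$ with prices $\pi$, put $\Psi(G)=\sum_d\pi_dG_{j-d}$.

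Each piece earns at most the decrease of its $\Psi$. For a move this is \eqref{eq:super}, and for a jump it follows from $|\pi_d|\le L$. At a junction between $F_{j'}$ and $F_j$ we have $G_j=G_{j'}=0$, so the earlier $\Psi$ is at least the later one. The total earnings are thus at most the initial value of $\Psi$, which is $0$, minus its final value, which is nonnegative.

Hence $W\le0$ and $W(0)=0$. Appending a move gives the stated inequality. Any $G,G'\in\bigcup_jF_j$ are joined by two jumps through their coordinatewise minimum, of total length $\|G-G'\|_1$. So $W$ is finite and $L$-Lipschitz. Extend it to $\R^5$ by $W(G)=\sup_{G'}\{W(G')-L\|G-G'\|_1\}$.
\end{proof}

The function $W$ controls play while one action leads. To control play along ties, we use the fact that FTRL has neither positive nor negative linear regret.

\begin{lemma}\label{lem:value}
If $K$ is large enough, then for all payoffs in $\cG\times\cU$ we have $u_O\le v$ on every menu of every FTRL algorithm.
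\end{lemma}

\begin{proof}
We first show that ties cannot be maintained with home pairs alone. Let $J\subseteq\Z_5$ with $|J|\ne1$. Call a CSP $\csp$ \emph{$J$-balanced} if $G_i(\csp)=0$ for all $i\in J$ and every home pair in its support has its learner action in $J$.

Suppose such a $\csp$ has $e(\csp)=0$, so that $|J|\ge2$. Let $\omega_j$ be its work with learner action $j$. There are two cases.
\begin{itemize}
\item If $J\ne\Z_5$, choose $i\in J$ with $i+1\notin J$. Then $\omega_{i+1}=0$, and $G_i(\csp)=0$ forces $\omega_{i+2}=\omega_{i+3}=\omega_{i+4}=0$. Only $\omega_i$ is positive, so every gap other than $G_i$ is nonzero. This contradicts $|J|\ge2$.
\item If $J=\Z_5$, then $G_2(\csp)=0$ gives $\omega_3\ge100\,\omega_1$, and $G_0(\csp)=0$ gives $\omega_1\ge\omega_3$. So $\omega_1=\omega_3=0$. The same two equations then force all work to vanish, which is impossible.
\end{itemize}
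This argument also applies on the closure of $\cG$. By compactness there is $e_0\in(0,1]$ such that $e(\csp)\ge e_0$ for all $J$-balanced CSPs in all games of $\cG$. Let $H$ bound $\|G(\csp)\|_1$ over all CSPs and these games, and take $K\ge(LH+3)/e_0$.

Consider transcripts against an FTRL algorithm with $T\to\infty$. Interpolate the paths $t\mapsto\frac1T\sum_{s\le tT}x_s\otimes y_s$ linearly. Along a subsequence they converge uniformly to a Lipschitz path $\psi$ on $[0,1]$, whose derivative is a CSP almost everywhere. It suffices to show that $u_O(\psi(1))\le v$.

Write $G(t)=G(\psi(t))$. By Lemma~\ref{lem:ftrl}, $G_i(t)$ is the limit of the amount by which $i$ trails the leader, divided by $T$. So $G_i(t)\ge0$. If $G_i(t)>0$, the mean-based property makes column $i$ of $\psi$ constant near $t$.

Fix $t\in(0,1)$ at which $\psi$ and $W\circ G$ are differentiable. Put $\csp=\psi'(t)$ and $J=\{i:G_i(t)=0\}$. We claim that
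\begin{equation}\label{eq:differential}
u_O(\csp)-v\le(W\circ G)'(t).
\end{equation}
If $|J|\ne1$, then $\csp$ is $J$-balanced, because each $G_i$ with $i\in J$ has a minimum at $t$. In that case
\[
u_O(\csp)-v\le3-Ke_0\le-LH\le(W\circ G)'(t).
\]
If $J=\{j\}$, split $\csp$ into its home part, which lies in column $j$, and its stray part. Playing the home part for a short time keeps the gaps in $F_j$. By Lemma~\ref{lem:potential}, it changes $W$ by at least its payoff net of charges. The stray part changes $W$ at a rate of at least $-LH\,e(\csp)$, while its net payoff is at most $(1-K)e(\csp)\le-LH\,e(\csp)$. This proves \eqref{eq:differential}.

Integrating gives $u_O(\psi(1))-v\le W(G(1))\le0$.
\end{proof}

\subsection{Completing the proof}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
(a) By \eqref{eq:identity}, some $\tau_\sigma$ has average payoff $v$. By Lemmas~\ref{lem:contained} and~\ref{lem:value}, $v$ is therefore the maximum of $u_O$ both on $\MB$ and on every FTRL menu. The support functions of these sets thus agree on the open set $\cU$. So do their subdifferentials, which are the sets of maximizers.

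(b) Every phase of $\tau_\sigma$ has positive work. So by \eqref{eq:identity}, $\tau_\sigma$ is optimal exactly when all its losses vanish. Apply Lemma~\ref{lem:sensitive} with $\zeta=0$.

(c) Let $\cU_\sigma$ be the relatively closed set of $u_O\in\cU$ for which $\tau_\sigma$ is optimal. By (b) it meets each line parallel to $\xi$ at most once, so it is null. A support function is differentiable almost everywhere, so almost every $u_O$ has a unique maximizer. We restrict attention to such payoffs. By (a), the maximizer has the form $\csp=\Prof(\tau_\sigma)$, and this CSP is a maximizer only on $\cU_\sigma$. This proves the statement about countable sets.

An optimal trajectory $\tau$ has profile $\csp$, and so uses only home pairs. It cannot have an initial stretch on which the learner's action $j$ is constant, since $G_{j-1}$ would become negative. In particular, $\tau$ is not finite.

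After a home segment with learner action $j$, only $j$ and $j-1$ can lead. So $\tau$ splits into infinitely many phases in the cyclic order of Section~\ref{sec:game}. Its final gap vector is proportional to $G(\csp)$, which vanishes exactly at $2$ and $3$. A last segment with learner action $2$ would leave $G_3>0$. The last phase therefore has learner action $3$ and ends with $G_2=0$. Number it $3$. Each phase $k\ge3$ now ends with $G_{k-1}=0$, and this gap was also zero in phase $k+4$. So the work of $\tau$ satisfies \eqref{eq:balance}, and by \eqref{eq:identity} every action that it uses has loss zero.

Define $\sigma'_i=+$ if $\tau$ uses $+$ in phase $5i$, and $\sigma'_i=-$ otherwise. Then $u_O\in\cU_{\sigma'}$. If $\tau$ is eventually periodic, so is $\sigma'$. There are countably many such sequences, so this happens only on a null set.

(d) Suppose $\tau_\sigma$ is optimal for $u_O\in\cU$ and within $\eps$ of optimal for $u_O+t\xi\in\cU$. By \eqref{eq:identity} and Lemma~\ref{lem:schedule}, its losses under the second payoff in phases $5,\dots,5k$ are $O(\eps A^{5k})$. Taking $k=\lfloor\log(1/\eps)/(10\log A)\rfloor$ in Lemma~\ref{lem:sensitive} gives $|t|=O(\eps^c)$ for some $c>0$.

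Fix a line segment in $\cU$ parallel to $\xi$. If a polytope with $N$ vertices is within distance $\eps$ of the menu, its support function has at most $N$ linear pieces on this segment. So the optimal value $v$ is within $O(\eps)$ of an affine function on a subsegment of length $\Omega(1/N)$. Let $\tau_\sigma$ be optimal at the midpoint of this subsegment. Its shortfall from $v$ is nonnegative, vanishes at the midpoint, and is within $O(\eps)$ of an affine function. The shortfall is therefore $O(\eps)$ at both endpoints, and $1/N=O(\eps^c)$.
\end{proof}

\section{Implications for larger games}

Say that a game \emph{extends} a smaller one if it is obtained by adding rows and columns, where on the original rows each new column is entrywise below column $0$. The new rows are arbitrary, subject to our standing assumption on weak domination.

\begin{lemma}\label{lem:extend}
If a game extends one of the games of Theorem~\ref{thm:power} or Theorem~\ref{thm:chaos}, it inherits the conclusions for that game. In the second case the open set $\cU$ may depend on the larger game.
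\end{lemma}

\begin{proof}
Declare all new pairs stray. The trajectories of Lemmas~\ref{lem:lower} and~\ref{lem:schedule} use only original rows, so no new column leads along them and they remain valid.

The proof of Lemma~\ref{lem:upper} discards all stray mass and compares only original columns, so it is unchanged. In Lemma~\ref{lem:value} and in the proof of Theorem~\ref{thm:chaos}, keep only the five original gaps. Times at which only new columns lead fall under the case $J=\emptyset$. The constants $H$, $e_0$ and $K$ are now chosen for the larger game, and $\xi$ is extended by zeros. Nothing else changes.
\end{proof}

\begin{corollary}\label{cor:sizes}
The mean-based menu is a polytope in every $m\times n$ game without weakly dominated actions if and only if $m\le2$ or $n\le3$.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:polytope}. For the other, extend \eqref{eq:small} by repeating rows and adding strictly dominated columns.
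\end{proof}

\begin{corollary}\label{cor:random}
Fix $n\ge4$, and draw the entries of $u_L\in[-1,1]^{m\times n}$ independently and uniformly. With probability $1-e^{-\Omega(m)}$, neither $\MB$ nor any menu of a mean-based algorithm is semialgebraic. If $n\ge5$, then with probability $1-e^{-\Omega(m)}$ conclusions (a)--(d) of Theorem~\ref{thm:chaos} hold on some nonempty open set of optimizer payoffs. The constants in the probability bounds depend on $n$.
\end{corollary}

\begin{proof}
Almost surely no action is weakly dominated \cite[Section 2]{ACS}. Divide the rows into disjoint triples. Independently, and with a positive probability depending only on $n$, each triple extends a fixed rescaling of a game of Theorem~\ref{thm:power} with irrational $\kappa$. One such triple suffices by Lemma~\ref{lem:extend}. For the second statement, use groups of six rows and a rescaling of $\cG$.
\end{proof}

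\appendix
\section{Omitted proofs}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:ftrl}]
Write $\eta=\eta_T$. Comparing the FTRL choice $y$ with a leading pure action gives
\[
\sum_jy_j\bigl(\max_iU_i-U_j\bigr)\le2\|R\|_\infty/\eta.
\]
So the algorithm is mean-based with $\gamma_T=\sqrt{2\|R\|_\infty/(\eta T)}$.

Let $\Phi(U)=\max_y\{\langle U,y\rangle-R(y)/\eta\}$. This is within $\|R\|_\infty/\eta$ of $\max_jU_j$. By strong convexity, its gradient is the FTRL choice and is $O(\eta)$-Lipschitz. The learner's payoff in each round therefore equals the increase in $\Phi$ up to $O(\eta)$. Over any prefix, the total error is $O(1/\eta+\eta T)=o(T)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contained}]
We follow the argument of \cite{ACS}. Let $\tau$ have segments $(x_i,t_i,j_i)$ for $i\le k$. Choose $x_i^*\in\Delta_m$ with unique leader $j_i$. Then choose $\theta_1,\dots,\theta_k>0$, increasing fast enough that $j_i$ is the unique leader at $\sum_{l\le i}\theta_lx_l^*$.

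Before segment $i$, insert the action $x_i^*$ for duration $\eps\theta_i$. Throughout the original segment $i$, action $j_i$ now leads by $\Omega(\eps)$. Scale this plan to $T$ rounds. A mean-based learner plays $j_i$ with probability $1-o(1)$ during segment $i$, so for all large $T$ the resulting CSP is within $O(\eps)$ of $\Prof(\tau)$. Menus are closed and convex, so letting $\eps\to0$ proves the lemma.
\end{proof}

\end{document}
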